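# Censored Semi-Bandits with Interacting Arms: The Dimension-Free Regret Exponent Is 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

In a censored semi-bandit, a learner divides a resource among $K$ arms and sees which arms received less than their hidden thresholds. Existing guarantees rely on the loss being a sum over arms or on the arms being independent. We remove both assumptions. The loss may be any known function of the allocation and of the set of arms that fall short, and an adaptive adversary may choose all thresholds in every round. With $N$ allocation levels, we give an algorithm with regret $T^{3/4}(\log N)^{O(K)}$ under any downward closed constraint, so the exponent of $T$ does not grow with the number of arms. We then prove that $3/4$ is the smallest exponent with this property. The lower bound holds for a single budget, thresholds that are i.i.d. over time, and the loss that records whether a majority of the arms fell short. The $T^{2/3}$ rate of additive problems is therefore unattainable, even though the learner observes its loss and the outcome at every arm.

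## 1 Introduction

The locations served by a common resource are seldom separate problems. A patrol plan may count as a failure when incidents outnumber the available response teams. A coded transmission is lost when too many channels are underpowered, and a campaign is lost when most districts are. The needs of the locations also move together, because they share weather, interference or an opponent. In each case the planner learns whether a need was met, but not how large it was.

Verma et al. (2019) introduced *Censored Semi-Bandits* (CSB) to model this feedback. Each arm has one fixed threshold, incidents arrive at random, and the loss is the number of incidents. Later work allows richer responses to the resource, but still reduces the problem to individual arms through additivity or independence. Without such a reduction, standard methods treat an allocation as a point in a $K$-dimensional space. They give regret about $\sqrt{N^KT}$ with $N$ levels per arm, or $T^{(K+1)/(K+2)}$ under a Lipschitz condition (Auer et al., 2002; Kleinberg et al., 2008).

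We ask how much of this curse of dimensionality remains when the only structure is the threshold form of the feedback. There are two results.

* **The exponent never exceeds $3/4$** (Theorem 1). For every loss and every downward closed feasible set, regret $T^{3/4}(\log N)^{O(K)}$ is attainable with high probability against an adaptive adversary. When interactions involve a bounded number of arms at a time, the dependence on $K$ is polynomial.
* **No smaller exponent works for all $K$** (Theorem 2). For general losses the exponent is at least $3/4-O(1/K)$, and it exceeds $2/3$ with four arms. For the majority loss under a single budget it is at least $3/4-O(1/\sqrt K)$, even if the learner knows the response curve of every arm.

The lower bound needs a new construction. Observing every arm ordinarily lets the learner locate any cluster of threshold vectors by binary search while it plays good allocations. We construct clusters whose locations such allocations cannot reveal.

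**Related Work:** Verma et al. (2021) give anytime algorithms for CSB. Montanari et al. (2026) study random thresholds from a parametric family. Bachoc et al. (2025) allow arbitrary known response curves, and show that unknown curves force linear regret when allocations need infinite precision. Xu et al. (2021) obtain $\tilde O(T^{2/3})$ regret for unknown Lipschitz curves. The objective is additive in all these papers, as it is in work on learning Colonel Blotto games (Kontogiannis et al., 2025). Chen et al. (2016) and Agarwal et al. (2024) treat nonlinear objectives under independence.

Two estimation results are closest to our upper bound. Okoroafor et al. (2023) estimate the distribution function of an adversarial scalar sequence from $O(\varepsilon^{-3}\log N)$ threshold queries. We borrow their idea of choosing queries from the current exponential weights, so that certified bounds are accurate on average. Castiglioni et al. (2026) show that the $\varepsilon^{-3}$ rate persists, up to logarithms, for multivariate distributions on a grid with i.i.d. samples, and apply this to fixed-price mechanisms. Theorem 1 handles adversarial multivariate sequences and uses only feasible allocations as queries. Its other ingredients are standard: the dyadic decomposition from range searching, and forced exploration from partial monitoring (Cesa-Bianchi et al., 2006).

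Cesa-Bianchi et al. (2023) prove a $T^{3/4}$ lower bound for bilateral trade. We use their trade-off between many hypotheses and costly informative actions, and a parity version of their local perturbation. Their learner does not observe its payoff. Ours does, so it can test each hypothesis simply by acting on it. We must therefore hide about $\varepsilon^{-2}$ hypotheses with advantage $\varepsilon$, where their construction needs $\varepsilon^{-1}$.

## 2 Problem Setting

An allocation is a vector $a\in\{0,\dots,N\}^K$. The feasible set $\mathcal A$ is nonempty and *downward closed*: lowering coordinates preserves feasibility. The main example is a single budget, $\sum_i a_i\le Q$.

Given thresholds $\theta\in\{0,\dots,N+1\}^K$, arm $i$ *fails* if $a_i<\theta_i$. The failure pattern is
$$Y(a,\theta)=\big(\mathbf 1\{a_i<\theta_i\}\big)_{i\in[K]}.$$
Threshold $0$ means that no incident is attempted. Threshold $N+1$ means that the incident cannot be prevented. The loss is $\ell(a,\theta)=g(a,Y(a,\theta))$ for a known function $g$ with values in $[0,1]$.

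> **Algorithm 1: Learning protocol.** In round $t=1,\dots,T$:
> 1. **Environment** chooses $\theta_t$, possibly depending on earlier rounds.
> 2. **Learner** chooses $a_t\in\mathcal A$ using fresh randomness.
> 3. **Feedback and Loss:** the learner sees $Y(a_t,\theta_t)$ and incurs $\ell(a_t,\theta_t)$.

The regret is
$$\mathcal R_T=\sum_{t=1}^T\ell(a_t,\theta_t)-\min_{a\in\mathcal A}\sum_{t=1}^T\ell(a,\theta_t).$$

On a grid, the original CSB model is the case where $\theta_{t,i}$ is a fixed number times a Bernoulli variable and $g$ is the fraction of failures. The *majority loss* is $g=\mathbf 1\{\sum_iY_i>K/2\}$.

By Möbius inversion, every loss has an expansion
$$\ell(a,\theta)=\sum_{S\subseteq[K]}c_S(a)\prod_{i\in S}\mathbf 1\{\theta_i\le a_i\},\qquad |c_S(a)|\le2^{|S|}.\tag{1}$$
For $1\le d\le K$, the loss has *order $d$* if $c_S=0$ whenever $|S|>d$. Additive losses have order $1$, and every loss has order $K$.

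All proofs are in the supplementary material.

## 3 Learning with an Arbitrary Loss

We approximate the losses of all allocations from below, using a few events whose indicators can be estimated.

**Definition 1.** A *box* is a set $B=\{\theta:l_i\le\theta_i\le u_i\text{ for all }i\in S\}$, where $0\le l_i\le u_i\le N$. It has $|S|$ *sides*. It is *testable* if the allocation equal to $u_i$ on $S$ and zero elsewhere is feasible. The box with $S=\emptyset$ is the whole space.

**Lemma 1.** For each testable box $B$ with at most $d$ sides, one random feasible allocation yields a statistic $Z$ such that $|Z|\le2^d$ and $\mathbb EZ=\mathbf 1_B(\theta)$ for every $\theta$.

Define
$$h=\lfloor\log_2(N+1)\rfloor+1,\qquad H=\sum_{j=0}^d\binom Kjh^j.$$

**Lemma 2.** Suppose the loss has order $d$. Let $p$ be a distribution with full support on $\mathcal A$, and let $\nu\in(0,1]$. There are a nonempty family $\mathcal B$ of at most $H/\nu$ testable boxes, each with at most $d$ sides, and a function
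$$\ell^-(a,\theta)=\sum_{B\in\mathcal B}b(a,B)\mathbf 1_B(\theta),\qquad\sum_B|b(a,B)|\le2^dH,$$
such that $\ell^-\le\ell$ everywhere and, for every $\theta$,
$$\sum_ap(a)\big(\ell(a,\theta)-\ell^-(a,\theta)\big)\le2^{d+1}(2d+1)H\nu.$$

The family depends on $p$ but not on $\theta$. This allows us to use it against an adversary.

### 3.1 Algorithm: CSB-IA

> **CSB-IA: Censored Semi-Bandits with Interacting Arms**
>
> **Input:** $\mathcal A,g,d,T,\delta$.
>
> Set $C=4^dH$, $\Lambda=\ln(3|\mathcal A|/\delta)$ and $\lambda=C(\Lambda/T)^{1/4}$. If $\lambda\ge1$, play arbitrarily. Otherwise set $\eta=\lambda^3/C^4$ and $\nu=\lambda/(2^{d+1}(2d+1)H)$, and let $p_1$ be uniform on $\mathcal A$.
>
> For $t=1,\dots,T$:
> 1. Apply Lemma 2 to $(p_t,\nu)$ to obtain $\mathcal B_t$ and $b_t$.
> 2. With probability $1-\lambda$, play $a_t\sim p_t$ and set $\hat\ell_t=0$.
> 3. Otherwise draw $B$ uniformly from $\mathcal B_t$, obtain $Z$ by Lemma 1, and set $\hat\ell_t(a)=|\mathcal B_t|\,b_t(a,B)Z/\lambda$ for all $a$.
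> 4. Update $p_{t+1}(a)\propto p_t(a)e^{-\eta\hat\ell_t(a)}$.

### 3.2 Regret Upper Bound

**Theorem 1.** Let the loss have order $d$ and let $\delta\in(0,1)$. Against any environment, with probability at least $1-\delta$, CSB-IA satisfies
$$\mathcal R_T\le7\cdot4^dH\;T^{3/4}\big(\ln(3|\mathcal A|/\delta)\big)^{1/4}.$$

Here $\ln|\mathcal A|\le K\ln(N+1)$. For an unrestricted loss, $4^dH=(4h+4)^K$. For a loss of order $d$, $4^dH\le(4Kh+4)^d$.

The theorem also covers divisible resources. We use the per-arm slack $\gamma$ of Verma et al. (2019).

**Corollary 1.** Let allocations be $x\in[0,1]^K$ with $\sum_ix_i\le Q$, and let thresholds be arbitrary nonnegative reals. Suppose the loss is a nondecreasing function of the failure pattern alone. For each $\gamma\in(0,1]$ there is a learner whose regret against all $x$ with $\sum_ix_i\le Q-K\gamma$ is, with probability at least $1-\delta$, at most
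$$\big(C_0\ln(2/\gamma)\big)^{K+1}\,T^{3/4}\big(\ln(3/\delta)\big)^{1/4},$$
where $C_0$ is a universal constant.

## 4 Optimality of the Exponent

The plan is to place about $1/\varepsilon$ clusters of threshold vectors among about $1/\varepsilon^2$ candidate allocations. One cluster makes its allocation better by $\varepsilon$. Testing a candidate takes $\varepsilon^{-2}$ rounds at regret $\varepsilon$ each, so testing all of them costs $\varepsilon^{-3}$. Locating the clusters first requires about $\varepsilon^{-3}$ plays of poor allocations. Balancing $\varepsilon^{-3}$ against $\varepsilon T$ gives $T^{3/4}$. The difficulty is to prevent the candidates themselves from revealing where the clusters are.

Fix integers $k\ge2$ and $D\ge2$, and put $w=D^k$ and $N=6wD$. A *block* is a group of $k$ arms. Its labels are pairs $(\rho,i)$, consisting of a *residue* $\rho\in\{0,\dots,w-1\}$ and a *digit vector* $i\in\{0,\dots,D-1\}^k$. The allocation attached to a label is
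$$q(\rho,i)_j=2w(D+i_j)+2\rho,\qquad j\in[k].$$

Define a random offset $\xi$ as follows. Draw $s$ uniformly from $\{-D,\dots,D-1\}$ and, independently, $\sigma$ uniformly from $\{0,1\}^k$. With equal probabilities, set
$$\xi=2ws\mathbf 1+\sigma\quad\text{(first type)},\qquad\xi=2w(s\mathbf 1+\sigma)+\mathbf 1-\sigma\quad\text{(second type)}.$$
All coordinates of $q(\rho,i)+\xi$ lie in $\{0,\dots,N\}$.

**Lemma 3.** There are signed measures $U(i,i')$ and $V(\rho,\rho')$ on $\{0,1\}^k$ such that the failure pattern of thresholds $q(\rho,i)+\xi$ under allocation $q(\rho',i')$ has law
$$U(i,i')+V(\rho,\rho').$$

For a mixture of such clusters, these allocations can reveal which residues occur and which digit vectors occur. They cannot reveal how the two are paired.

### 4.1 Hidden Clusters

Take $r$ blocks with independent offsets, and call their $\kappa=kr$ arms *active*. A full label $z$ consists of one label per block, and $q(z)$ is the concatenated allocation. With $n=w^r$, there are $n^2$ full labels. An allocation is *aligned* if its active part equals some $q(z)$.

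We describe an environment by the thresholds of its *working* arms, which include the active ones, and a bit $X$. The learner sees the failure pattern of the working arms and $X$. In the proof of Theorem 2, additional arms will display $X$.

Let $M=nh^2$ and $\beta\in(0,1/2]$. For a list $\mathbf z=(z_1,\dots,z_M)$ of full labels, the environment $\mathcal E_{\mathbf z}$ draws each round independently from the following mixture.

* **Hidden component**, with probability $\beta$. Choose $j\in[M]$ uniformly and give the active arms thresholds $q(z_j)+\xi$.
* **Noise component**, with probability $\beta$. Give the active arms independent uniform thresholds in $\{0,N+1\}$.
* **Remainder**, with probability $1-2\beta$. Use any prescribed law. If $r\ge2$, this law may depend on $\mathbf z$ through the one-dimensional histograms of the points $q(z_j)$. If $r=1$, it may not depend on $\mathbf z$.

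In the first two components, the other working arms have threshold zero and $X$ is an independent fair bit.

The environment $\mathcal E_{\mathbf z,j}$ makes one change. When the hidden component selects $j$ and every block has a first-type offset with $s=0$, it sets $X\equiv1+|\sigma|\pmod2$. Here $|\sigma|$ counts the ones in all blocks. This event has probability
$$\varepsilon=\frac{\beta}{M(4D)^r}.$$

**Lemma 4.** Fix $k,r$ and let $D$ be sufficiently large. Put $\tau=\lfloor\beta/(2^{\kappa+8}\varepsilon^2)\rfloor$ and suppose $2\le2\tau\le T\le e^{-16}n^2\tau$. Then every learner satisfies at least one of the following.

1. In some $\mathcal E_{\mathbf z}$, its expected number of unaligned rounds is at least $M^3/(2^{2\kappa+3}\beta h^{4\kappa+4})$.
2. In some $\mathcal E_{\mathbf z,j}$, the expected number of rounds whose active allocation differs from $q(z_j)$ is at least $3T/8$.

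### 4.2 Regret Lower Bound

**Theorem 2.** Fix $k\ge2$. For each $K$ specified below and all sufficiently large $T$, there is a problem with $N\le T$ and a single budget on which every learner has the stated expected regret against some i.i.d. environment.

(a) For $K=k+1$ and a suitable loss $g$,
$$\mathbb E\mathcal R_T\ge T^{3k/(4k+1)-o(1)}.$$

(b) For any fixed $K\ge4k^2+2$ and the majority loss,
$$\mathbb E\mathcal R_T\ge T^{3/4-1/k}.$$
In this case the failure probability of each arm is a known affine function of its allocation.

Let $\mathcal R^*(K,T)$ be the largest minimax expected regret among problems with $K$ arms and $N\le T$.

**Corollary 2.** For every $K\ge3$,
$$\frac34-\frac{3}{16K-12}\le\liminf_{T\to\infty}\frac{\ln\mathcal R^*(K,T)}{\ln T}\le\limsup_{T\to\infty}\frac{\ln\mathcal R^*(K,T)}{\ln T}\le\frac34.$$
Moreover, no bound of the form $C_K(\log 2N)^{C_K}T^\alpha$ with $\alpha<3/4$ can hold for all $K$, even for the majority loss, a single budget and i.i.d. thresholds.

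The corollary follows from Theorem 1 with $\delta=1/T$ and Theorem 2. Finally, a factor exponential in $K$ cannot be avoided for unrestricted losses.

**Proposition 1.** For $K\ge2$ there is a single-budget problem with $N=1$ whose minimax expected regret is at least $T/4$ whenever $T\le\frac12\binom K{\lfloor K/2\rfloor}$.

## 5 Conclusion and Future Extensions

Threshold feedback keeps the regret exponent at or below $3/4$, whatever the interactions and the dependence among arms. As the number of arms grows, this exponent becomes optimal. In that limit, an algorithm that learns only during forced exploration does as well as one that uses every observed loss.

Several questions remain. For fixed $K$, we determine the exponent only to within $O(1/K)$, and to within $O(1/\sqrt K)$ for the majority loss. We do not know whether $(\log N)^{O(K)}$ can be replaced by $2^{O(K)}\operatorname{polylog}N$. The results are also statistical: CSB-IA stores a weight for every feasible allocation, and efficient versions for structured losses would be useful.

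---

# Supplementary Material

## A Proofs related to Section 3

### A.1 Proof of Lemma 1

Allocate zero outside $S$. For each $i\in S$, independently, do the following.

* If $l_i=0$, set $(a_i,v_i)=(u_i,1)$.
* Otherwise choose $(a_i,v_i)$ uniformly from $(u_i,2)$ and $(l_i-1,-2)$.

The allocation is feasible because $B$ is testable and $\mathcal A$ is downward closed. Put $Z=\prod_{i\in S}v_i(1-Y_i)$. Then $|Z|\le2^d$ and
$$\mathbb EZ=\prod_{i\in S}\big(\mathbf 1\{\theta_i\le u_i\}-\mathbf 1\{\theta_i\le l_i-1\}\big)=\mathbf 1_B(\theta).\qquad\blacksquare$$

### A.2 Proof of Lemma 2

**Dyadic cells.** A dyadic interval has the form $\{j2^e,\dots,(j+1)2^e-1\}$. The binary expansion of $a_i+1$ partitions $\{0,\dots,a_i\}$ into dyadic intervals of distinct lengths from $\{1,2,\dots,2^{h-1}\}$. For every $|S|\le d$, products of these intervals partition $\{\theta:\theta_i\le a_i\text{ for }i\in S\}$. Call these products the *cells used by $a$*. They are testable, and (1) becomes
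$$\ell(a,\theta)=\sum_{R\text{ used by }a}c(a,R)\mathbf 1_R(\theta),\qquad|c(a,R)|\le2^d.\tag{2}$$

The *shape* of a cell is its set $S$ together with its side lengths. There are $H$ shapes. Distinct cells of one shape are disjoint, and each allocation uses at most one of them.

Give a cell the weight $\omega(R)=\Pr_{a\sim p}(a\text{ uses }R)$. The total weight of each shape is at most one. Call a used cell *heavy* if $\omega(R)\ge\nu$ and *light* otherwise. The whole space has weight one and is heavy.

**Covering the light cells.** Fix a shape and order its coordinates. Arrange its light cells in a tree whose nodes at depth $j$ are their prefixes $(I_1,\dots,I_j)$. We process the tree from the leaves upward. Each processed node holds a pile of cells of total weight less than $\nu$. A leaf holds its own cell.

At a node $(I_1,\dots,I_{j-1})$, scan the children in increasing order of $I_j$ and merge their piles. Whenever the merged weight reaches $\nu$, close these cells as a *group* and start a new merge. The unclosed remainder becomes the pile of the node.

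Each group has weight in $[\nu,2\nu)$. Cover it by the box $I_1\times\dots\times I_{j-1}\times I$, where $I$ is the smallest interval containing the intervals of the merged children. This box leaves all later coordinates unrestricted. Its upper corner is that of the last merged child, which is a prefix of a used cell. The box is therefore testable. Cover the pile left at the root by the whole space.

Write $R^+\supseteq R$ for the cover of a light cell. Covers of groups formed at the same depth are disjoint. Thus each $\theta$ lies in at most $d$ group covers, and for this shape
$$\sum_{R\text{ light}}\omega(R)\mathbf 1_{R^+}(\theta)\le(2d+1)\nu.\tag{3}$$

**The approximation.** Let $\mathcal B$ consist of the heavy cells and group covers of all shapes. Within a shape, these account for disjoint sets of cells, each of weight at least $\nu$. Hence $|\mathcal B|\le H/\nu$.

Define $\ell^-$ by replacing each light term of (2) with $-|c(a,R)|\mathbf 1_{R^+}(\theta)$. There are at most $H$ terms, so the absolute coefficients sum to at most $2^dH$. Each replacement lowers the value by an amount between $0$ and $2^{d+1}\mathbf 1_{R^+}(\theta)$. Averaging over $a\sim p$ and summing (3) over shapes completes the proof. $\blacksquare$

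### A.3 Proof of Theorem 1

The claimed bound is $7\lambda T$, so we may assume $\lambda<1$. Let $\mathbb E_t$ condition on the past and on $\theta_t$. Write $\ell_t(a)=\ell(a,\theta_t)$, and let $\ell_t^-$ be its approximation in round $t$. Lemmas 1 and 2 give
$$\mathbb E_t\hat\ell_t(a)=\ell^-_t(a)\le\ell_t(a),\qquad\langle p_t,\ell_t-\ell_t^-\rangle\le\lambda.\tag{4}$$
Both $|\hat\ell_t(a)|$ and $\mathbb E_t\hat\ell_t(a)^2$ are at most
$$\frac{|\mathcal B_t|}{\lambda}\,4^d(2^dH)^2\le\frac{2(2d+1)32^dH^4}{\lambda^2}\le\frac{C^4}{\lambda^2}=\frac\lambda\eta,$$
where we used $2(2d+1)\le8^d$. In particular, $|\eta\hat\ell_t(a)|\le1$.

Let $W_t=\sum_a\exp(-\eta\sum_{s<t}\hat\ell_s(a))$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_t\frac{W_{t+1}}{W_t}\le e^{-\eta\langle p_t,\ell_t^-\rangle+\eta\lambda},\qquad\mathbb E_te^{\eta\hat\ell_t(a)}\le e^{\eta\ell_t(a)+\eta\lambda}.$$
Apply Markov's inequality to the corresponding supermartingales, with a union bound over $a$. With probability at least $1-2\delta/3$, for all $a$,
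$$\ln\frac{W_{T+1}}{W_1}\le-\eta\sum_t\langle p_t,\ell_t^-\rangle+\eta\lambda T+\ln\frac3\delta,$$
$$\eta\sum_t\hat\ell_t(a)\le\eta\sum_t\ell_t(a)+\eta\lambda T+\Lambda.$$
Also, $\ln(W_{T+1}/W_1)\ge-\eta\sum_t\hat\ell_t(a)-\ln|\mathcal A|$. Combining the three inequalities gives
$$\sum_t\langle p_t,\ell^-_t\rangle-\sum_t\ell_t(a)\le\frac{2\Lambda}\eta+2\lambda T=4\lambda T.$$

By (4) and the exploration rate, $\mathbb E_t\ell_t(a_t)\le\langle p_t,\ell_t^-\rangle+2\lambda$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$ the realized total loss exceeds the sum of these conditional means by at most $\sqrt{T\Lambda}$. Since $\lambda<1$ implies $\Lambda<T$, this is at most $\lambda T$. Therefore $\mathcal R_T\le7\lambda T$. $\blacksquare$

### A.4 Proof of Corollary 1

Take $N=\lceil1/\gamma\rceil$ and the integer budget $\lfloor NQ\rfloor$, and let level $b$ represent the amount $b/N$. A real threshold $\vartheta$ then acts as the integer threshold $\min\{\lceil N\vartheta\rceil,N+1\}$.

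For a comparator $x$, put $a_i=\lceil Nx_i\rceil$. Then $\sum_ia_i\le N(Q-K\gamma)+K\le NQ$, so $a$ is feasible. By monotonicity, its loss is at most that of $x$ in every round. Apply Theorem 1 with $d=K$. $\blacksquare$

## B Proofs related to Section 4

### B.1 Proof of Lemma 3

Fix $(\rho',i')$. A threshold coordinate has the form $2w(D+c_j)+2\rho+e_j$ with $c_j\in\mathbb Z$ and $e_j\in\{0,1\}$. Since $|2(\rho-\rho')+e_j|<2w$, arm $j$ fails exactly when $c_j+f_j>i'_j$, where
$$f_j=\begin{cases}0&\rho<\rho',\\e_j&\rho=\rho',\\1&\rho>\rho'.\end{cases}$$

Let $L(c)$ be the law of $(\mathbf 1\{c_j+s>i'_j\})_{j\le k}$ for uniform $s\in\{-D,\dots,D-1\}$. Suppose $c\in\{0,\dots,D\}^k$. Replacing $c$ by $c+\mathbf 1$ removes the shift $s=-D$, at which no arm fails, and adds the shift $s=D$, at which all arms fail. Hence
$$L(c+\mathbf 1)=L(c)+\Gamma,\qquad\Gamma=\frac{\delta_{\mathbf 1}-\delta_{\mathbf 0}}{2D},$$
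where $\delta_y$ is the point mass at $y$.

Condition on $\sigma$ and average over the two offset types. With $U_\sigma=\frac12L(i)+\frac12L(i+\sigma)$, the law of the pattern is
$$\begin{aligned}\rho<\rho':&\quad\tfrac12L(i)+\tfrac12L(i+\sigma)&&=U_\sigma,\\ \rho=\rho':&\quad\tfrac12L(i+\sigma)+\tfrac12L(i+\mathbf 1)&&=U_\sigma+\Gamma/2,\\ \rho>\rho':&\quad\tfrac12L(i+\mathbf 1)+\tfrac12L(i+\sigma+\mathbf 1)&&=U_\sigma+\Gamma.\end{aligned}$$
Take $U=\mathbb E_\sigma U_\sigma$, and let $V$ be $0$, $\Gamma/2$ or $\Gamma$ in the three cases. $\blacksquare$

### B.2 Proof of Lemma 4

We use the following elementary fact here and in B.3.

**Parity fact.** Give a set of arms thresholds $b+\sigma$, where $b$ is a fixed integer vector and $\sigma$ consists of independent fair bits. Let $X\equiv1+|\sigma|\pmod2$. If the allocation on these arms equals $b$, their failure pattern is $\sigma$, so their number of failures plus $X$ is odd. Otherwise some bit of $\sigma$ does not affect the pattern, so $X$ is fair and independent of the pattern.

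Call a feedback outcome *regular* if all non-active working arms succeed. There are $2^{\kappa+1}$ regular outcomes. Under every allocation, the noise component gives each of them probability at least $\beta2^{-\kappa-1}$. The hidden component produces only regular outcomes.

Draw $z_1,\dots,z_M$ independently and uniformly.

**Step 1: a short summary.** Let $\Sigma(\mathbf z)$ record the following.

* For each of the $2^r$ ways to select either the residue or the digit vector from every block, the histogram of the selected parts of $z_1,\dots,z_M$. Each histogram has $n$ bins.
* If $r\ge2$, the $\kappa$ one-dimensional histograms of the points $q(z_j)$. Each has $N+1=O(n)$ bins.
* Every product of $\kappa$ dyadic intervals, with lengths at most $2^{h-1}$, that contains at least $h^{\kappa+2}$ of the points $q(z_j)$, together with its count.

Points are counted with multiplicity. Each point belongs to $h^\kappa$ dyadic products, so the last list has at most $M/h^2=n$ entries. The summary thus consists of $O(n)$ entries of $O(\log D)$ bits each, with constants depending on $k,r$. Since $M=nh^2$, its entropy is at most $M/2$ for large $D$.

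**Step 2: lists with the same summary are hard to distinguish.** Such lists have the same noise and remainder components.

At an aligned allocation, Lemma 3 shows that cluster $z$ has pattern law
$$\bigotimes_{l=1}^r\big(U(i_l,i_l')+V(\rho_l,\rho_l')\big).$$
Each term in the expansion depends on only one part of the label of each block. The average over clusters is therefore determined by the first set of histograms. So the two lists give identical feedback laws at aligned allocations.

Now take any allocation, and fix an offset and an active failure pattern. The points $q(z)$ that produce this pattern are those in a product of half-lines. Within $\{0,\dots,2^h-1\}^\kappa$, this product is a disjoint union of at most $h^\kappa$ dyadic products. On each of these, the counts of the two lists differ by at most $h^{\kappa+2}$.

After averaging over offsets, the probabilities of each regular outcome differ by at most $\beta h^{2\kappa+2}/M$. Other outcomes have equal probabilities. Using $\mathrm{KL}(P\|P')\le\sum_y(P(y)-P'(y))^2/P'(y)$, the divergence in one round is at most
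$$\chi=\frac{4^{\kappa+1}\beta h^{4\kappa+4}}{M^2}.$$

**Step 3: few clusters are played often.** Suppose alternative 1 fails. Then the expected number of unaligned rounds is below $M/(2\chi)$ in every $\mathcal E_{\mathbf z}$.

Let $\mathcal H$ be the transcript under $\mathcal E_{\mathbf z}$, including the learner's randomness. For each value of $\Sigma$, fix a representative list. Conditional mutual information is at most the average divergence from the transcript law of this representative. Step 2 and the chain rule for divergence give $I(\mathbf z;\mathcal H\mid\Sigma)\le M/2$. By independence of the labels and Step 1,
$$\sum_{j=1}^MI(z_j;\mathcal H)\le I(\mathbf z;\mathcal H)\le M.$$

Let $\mathcal L$ be the set of labels whose active allocation is played at least $\tau$ times. Then $|\mathcal L|\le T/\tau\le e^{-16}n^2$. Under the product of the laws of $z_j$ and $\mathcal H$, the event $z_j\in\mathcal L$ has probability at most $e^{-16}$. Data processing for this event gives
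$$I(z_j;\mathcal H)\ge16\Pr(z_j\in\mathcal L)-\ln2.$$
Consequently,
$$\frac1M\sum_j\Pr(z_j\in\mathcal L)\le\frac18.\tag{5}$$

**Step 4: the special cluster is missed.** Fix $\mathbf z$ and $j$. By the parity fact, $\mathcal E_{\mathbf z}$ and $\mathcal E_{\mathbf z,j}$ give the same feedback law unless the active allocation is $q(z_j)$. At that allocation the laws differ only on regular outcomes, by at most $2\varepsilon$ in $\ell_1$ norm. Their divergence is at most $2^{\kappa+3}\varepsilon^2/\beta$.

Stop the interaction at the $\tau$-th play of $q(z_j)$, or at time $T$ if that comes first. The stopped transcripts have divergence at most $1/32$, and they determine whether $z_j\in\mathcal L$. By Pinsker's inequality, the probabilities of this event differ by at most $1/8$.

Together with (5), this gives a pair $(\mathbf z,j)$ for which $\Pr(z_j\in\mathcal L)\le1/4$ under $\mathcal E_{\mathbf z,j}$. On the complementary event, at least $T-\tau\ge T/2$ rounds use another active allocation. Alternative 2 follows. $\blacksquare$

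### B.3 Proof of Theorem 2

Expected regret is at least the expected sum of the gaps in mean loss to any fixed allocation. We write $\approx$ for equality up to constants and powers of $\log D$, both depending only on $k$.

**Part (a).** Take $r=1$ and $\beta=1/2$, with no working arms besides the $k$ active ones. One more arm has threshold $(N+1)X$, so it fails exactly when $X=1$. The budget is $KN$. Define the loss to be one at unaligned allocations. At aligned allocations, let it indicate that the total number of failures is even.

In $\mathcal E_{\mathbf z}$, aligned allocations have mean loss $1/2$, so each unaligned round has gap $1/2$. In $\mathcal E_{\mathbf z,j}$, the parity fact shows that $q(z_j)$ has mean loss $(1-\varepsilon)/2$ and every other active allocation has gap at least $\varepsilon/2$.

Choose $D=\lceil T^{1/(4k+1)}\rceil$. Then
$$M\approx D^k,\qquad\varepsilon\approx D^{-k-1},\qquad\tau\approx D^{2k+2},\qquad n^2\tau\approx D^{4k+2}.$$
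For large $T$, we have $N\le T$ and the hypotheses of Lemma 4 hold. Either alternative gives regret at least $D^{3k}$, up to constants and logarithms. This proves (a).

**Part (b).** Take $r=k$, so $\kappa=k^2$. Use $J=2\kappa+1$ working arms, budget $Q=\kappa N$, and $\beta=1/(3(N+2))$. The remainder of the mixture has two components.

*The guide component* has total probability $\beta$. Let
$$G=\big\{\big(2w(D+u)+2\rho,\;2w(D+v)+2\rho\big):0\le\rho<w,\ 0\le u,v<D\big\},$$
so $|G|=wD^2$. In each block, pair the first arm with each of the other $k-1$ arms. An allocation is aligned exactly when its values on all $k(k-1)$ pairs belong to $G$.

The guide chooses a pair of arms and $b\in G$ uniformly. It gives the pair thresholds $b+\sigma$ for uniform $\sigma\in\{0,1\}^2$, and sets $X\equiv1+|\sigma|\pmod2$. All other working thresholds are zero.

*The background component* has total probability $1-3\beta$. In it, $X$ is fair, and $X$ and all working thresholds are independent. Choose the marginal laws so that, in the whole mixture, each working threshold is uniform on $\{0,\dots,N+1\}$. This is possible because the other three components together have mass $3\beta=1/(N+2)$. These marginals depend on $\mathbf z$ only through the one-dimensional histograms, as required. The marginals of the working thresholds and of $X$ are the same in $\mathcal E_{\mathbf z,j}$ as in $\mathcal E_{\mathbf z}$, and $X$ is fair.

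*Displaying the bit.* Add $J$ padding arms. Given $X$, draw $P$ uniformly from the integers in $\{0,\dots,J\}$ with the same parity as $X$. Give the first $P$ padding arms threshold $N+1$ and the others threshold zero. A learner who sees $X$ can simulate this feedback, so Lemma 4 still applies.

Of the remaining $K-2J$ arms, let $\lfloor(K-2J)/2\rfloor$ always fail and let the rest never fail. Every arm now has a failure probability that is affine in its allocation and does not depend on $\mathbf z$ or $j$.

*Mean loss.* Let $F$ be the number of working arms that fail. The majority loss equals $\mathbf 1\{F+P\ge J+1\}$. Since $J$ is odd, its conditional mean given $F$ and $X$ is
$$\frac2{J+1}\Big\lfloor\frac{F+X}2\Big\rfloor=\frac{F+X-\mathbf 1\{F+X\text{ is odd}\}}{J+1}.$$
Put $\pi(a)=\Pr(F+X\text{ is odd})-1/2$. Uniformity of the working thresholds gives
$$(J+1)\,\mathbb E\ell(a,\theta)=\sum_{i\text{ working}}\frac{N+1-a_i}{N+2}-\pi(a).\tag{6}$$

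The sum in (6) is minimized by every allocation that spends the whole budget on working arms. Any active allocation can be completed to such an allocation using the $\kappa+1$ non-active working arms.

By the parity fact, in $\mathcal E_{\mathbf z}$,
$$\pi(a)=\frac\Delta2\cdot\#\{\text{pairs on which }a\text{ lies in }G\},\qquad\Delta=\frac{\beta}{k(k-1)wD^2}.$$
In $\mathcal E_{\mathbf z,j}$ there is an additional term $\varepsilon/2$ exactly when the active allocation is $q(z_j)$. Hence each unaligned round in $\mathcal E_{\mathbf z}$ has gap at least $\Delta/(2J+2)$. Each round that misses $q(z_j)$ in $\mathcal E_{\mathbf z,j}$ has gap at least $\varepsilon/(2J+2)$.

*Parameters.* Choose $D=\lceil T^{1/(4k^2+k-1)}\rceil$. Then
$$M\approx D^{k^2},\quad\beta\approx D^{-k-1},\quad\varepsilon\approx D^{-(k+1)^2},\quad\tau\approx D^{2k^2+3k+1},\quad n^2\tau\approx D^{4k^2+3k+1}.$$
For $k\ge2$,
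$$2k^2+3k+1<4k^2+k-1<4k^2+3k+1.$$
Thus Lemma 4 applies for large $T$, and also $N\le T$. Up to constants and logarithms, the regret is at least
$$\min\{\Delta M^3/\beta,\ \varepsilon T\}\approx D^{3k^2-k-2}.$$
Finally,
$$\frac{3k^2-k-2}{4k^2+k-1}=\frac34-\frac{7k+5}{16k^2+4k-4}>\frac34-\frac1k.$$
The strict inequality absorbs the constants and logarithms for large $T$. $\blacksquare$

### B.4 Proof of Proposition 1

Let the budget be $Q=\lfloor K/2\rfloor$, and let the loss indicate that the number of successful arms is even. Choose a set $S$ of $Q$ arms uniformly. In each round, draw $\theta$ uniformly from $\{1,2\}^K$, conditioned on an odd number of arms in $S$ having threshold one.

The allocation $\mathbf 1_S$ has loss zero. Every other feasible allocation gives nothing to some arm of $S$. Its feedback therefore has the same law as under the unconditioned distribution, and its mean loss is at least $1/2$.

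Couple the interaction with the unconditioned one until $\mathbf 1_S$ is first played. The unconditioned interaction is independent of $S$, so this happens within $T$ rounds with probability at most $T/\binom KQ\le1/2$. The expected regret, averaged over $S$, is at least $T/4$. $\blacksquare$
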